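# A monotone neurodynamic approach for solving almost all fractional semivectorial bilevel optimization problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study global optimization over the weakly efficient set of $p$ pseudoconvex criteria, each a ratio of a convex and a concave function. The problem is NP-hard to approximate already for two linear criteria, and its outcome-space reformulation is discontinuous on an open set of data. We prove that it nevertheless has polynomial smoothed complexity for every fixed $p$. The lower level is replaced by a $(p-1)$-parameter family of monotone equilibrium problems, each solved by a neurodynamic model. For almost every affine perturbation of the numerators and denominators, all these problems have unique solutions, which depend Hölder continuously on the parameter. The exponent depends only on $p$, and with high probability the constant is polynomial in the dimension. No smoothness, strict convexity or algebraic structure is assumed. Consequently the weakly efficient set satisfies a Hölder error bound and is a retract of the feasible set. An exactly feasible, globally $\varepsilon$-optimal solution is then identified in polynomially many steps.

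## 1. Introduction

Optimization over the efficient set goes back to Philip [13]. It is the basic case of semivectorial bilevel optimization [4], in which a leader chooses among the Pareto solutions of a follower with several criteria. Its feasible set is nonconvex and is known only implicitly.

Global methods mostly use branch-and-bound in the space of outcomes or of weights; see [2] for convex criteria and [18] for linear fractional ones. Local methods reach approximate stationary points at a polynomial rate when the criteria are smooth and strongly convex [14]. Thang, Hoang and Dung [17] proposed an exact global method for pseudoconvex criteria, which combines copolyblocks in outcome space with a neurodynamic solver. Their aim is a point that is truly weakly efficient and whose value is within $\varepsilon$ of the global optimum.

Two obstacles stand in the way. First, a nearly efficient point can be far from every efficient point, and the problem is NP-hard to approximate even for two linear criteria (Example 6.2). This suggests studying randomly perturbed data, as in smoothed analysis [15], which has been carried out for discrete Pareto sets [6]. Second, for pseudoconvex criteria a whole segment of efficient points can share one outcome, and small perturbations do not remove this (Example 6.1). The continuity of the outcome-space value function, used in [17, Lemma 5.4], then fails. For convex criteria such segments are exceptional, by the theorems of Ewald, Larman and Rogers [7] and Zalgaller [21]. Other related results concern generic stability for one convex objective [3], or the parametrization of Pareto sets of strongly convex criteria [9].

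This paper overcomes both obstacles for convex-concave ratios. This is the standard family of nonconvex pseudoconvex functions. Up to increasing transformations, it contains all the lower-level criteria tested in [17]. For fixed $p$ and Gaussian perturbations of the data, we prove the following.

* The weakly efficient set is the image of a $(p-1)$-dimensional cell under a computable Hölder map, and it satisfies a Hölder error bound (Theorem 5.5).
* The bilevel problem is solved globally, with exact feasibility, in polynomially many steps. The number of upper-level subproblems has the optimal order $\varepsilon^{-(p-1)}$ (Theorem 5.7).

We know of no earlier result of either kind for this class. The algorithm solves the instance it is given, and does not regularize it or relax the efficiency constraint.

Our starting point is the observation of Yen and Phuong [20] that linear fractional vector problems are monotone vector variational inequalities. We combine it with reference-point weights of the kind used by Wierzbicki [19]. The main work is to show that the resulting problems are uniquely solvable for all parameters at once.

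Section 2 formulates the problem and Section 3 gives the equivalent monotone problems. Section 4 describes the algorithm, and Section 5 proves its convergence and complexity. Section 6 contains examples, and Section 7 concludes.

## 2. Preliminaries

### 2.1. Notations and definitions

Norms are Euclidean and vector inequalities are componentwise. We write $t_+=\max\{t,0\}$, $\mathbf 1=(1,\dots,1)$, and $\Delta$ for the unit simplex of $\mathbb R^p$. For a continuous map $f:X\to\mathbb R^p$ on a compact set, the *residual* is
$$\rho(x)=\max_{u\in X}\min_i\,\big(f_i(x)-f_i(u)\big)\ge0 .$$
The weakly efficient set is $X_{WE}=\{x\in X\mid\rho(x)=0\}$. A subset of $X$ is a *retract* if some continuous map from $X$ onto it fixes each of its points.

For $F:X\to\mathbb R$ and $\delta>0$ we use the set of near-minimizers
$$S_\delta(F)=\{x\in X\mid F(x)\le F(u)+\delta\|u-x\|+\delta^2\ \text{ for all }u\in X\}.$$

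### 2.2. Problem formulation

Fix $p\ge2$ and let $f_i=N_i/D_i$ for $i=1,\dots,p$. We consider
$$\operatorname{opt}(\tau)=\inf\{h(x,y)\mid g(x,y)\le\tau\mathbf 1,\ y\in Y,\ x\in X_{WE}\},\tag{BP}$$
where
$$N_i(x)=N_i^0(x)+\langle a_i,x\rangle+\alpha_i,\qquad D_i(x)=D_i^0(x)+\langle b_i,x\rangle+\beta_i .$$
The unperturbed data are arbitrary, subject to the following conditions for some $L\ge3$.

**(A1)** $X$ is a nonempty compact convex subset of the unit ball of $\mathbb R^n$.

**(A2)** $N_i^0$ is convex and $D_i^0$ is concave on $\mathbb R^n$. Both are $(L-1)$-Lipschitz and map $X$ into $[2,L-1]$.

**(A3)** On $X\times Y$, the function $h$ and the components of $g$ are $L$-Lipschitz in $x$, and $|h|\le L$.

Positive Lipschitz data can always be rescaled to satisfy (A1) and (A2). If a denominator is affine, the numerator may have either sign, since adding a multiple of the denominator only shifts the criterion.

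Let $\omega=(a_i,\alpha_i,b_i,\beta_i)_{i\le p}$, and let $\Omega$ be the set on which $\|a_i\|+|\alpha_i|\le1$ and $\|b_i\|+|\beta_i|\le1$ for all $i$. For $\omega\in\Omega$ the functions $N_i,D_i$ are $L$-Lipschitz, and on $X$
$$1\le N_i,\,D_i\le L,\qquad 1/L\le f_i\le L .$$

### 2.3. The random model

Let $0<\sigma\le(16p(n+1))^{-1/2}$. In the *smoothed model*, $\omega$ has independent $\mathcal N(0,\sigma^2)$ coordinates and is conditioned to lie in $\Omega$. The number $\tau$ is independent of $\omega$ and uniform on $[0,\sigma]$.

Before conditioning, $\mathbb E\|\omega\|^2\le1/8$, so $\Omega$ has probability at least $3/4$. Conditioning therefore increases probabilities by a factor of at most $4/3$. In the proofs we use the unconditioned Gaussian law and estimate events intersected with $\Omega$.

Put $H=nL/\sigma\ge2$. We write $A\lesssim B$ if $A\le H^cB$ for some $c$ depending only on $p$. All such exponents can be computed from the proofs.

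## 3. The equivalent monotone problems

In this section and the next, $\omega\in\Omega$ is fixed. The parameter set is
$$V=\{v\in[0,L]^p\mid \min_i v_i=0\},$$
a union of $p$ facets of a cube. For $v\in V$ and $x,u\in X$ define
$$\psi_i(x)=(f_i(x)-v_i)_+,\qquad \lambda_i(x)=\psi_i(x)D_i(x)\in[0,L],$$
$$\Phi_v(x,u)=\sum_i\lambda_i(x)\big(N_i(u)-f_i(x)D_i(u)\big)=\sum_i\psi_i(x)D_i(x)D_i(u)\big(f_i(u)-f_i(x)\big).$$
The function $\Phi_v$ is convex in $u$ and vanishes for $u=x$. It is Lipschitz in each of $x,u,v$ with constant $\lesssim1$. Define the gap
$$\Gamma_v(x)=\max_{u\in X}\big(-\Phi_v(x,u)\big)\ge0$$
and the equilibrium problem
$$\text{find }x\in X\text{ with }\Gamma_v(x)=0.\tag{EP($v$)}$$

**Lemma 3.1.** *For all $x,x'\in X$,*
$$\Phi_v(x,x')+\Phi_v(x',x)\le-\|\psi(x)-\psi(x')\|^2 .$$

*Proof.* The left side equals
$$-\sum_iD_i(x)D_i(x')\big(f_i(x)-f_i(x')\big)\big(\psi_i(x)-\psi_i(x')\big).$$
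Now $D_i\ge1$, and $t\mapsto(t-v_i)_+$ is nondecreasing and $1$-Lipschitz. ∎

For $\mu\in\Delta$ put
$$\Lambda(x,\mu)=\max_{u\in X}\sum_i\mu_i\big(f_i(x)D_i(u)-N_i(u)\big).$$
This function is continuous, nonnegative, and convex in $\mu$.

**Proposition 3.2.**

*(i) Each problem EP($v$) has a solution, and all its solutions are weakly efficient.*

*(ii) $\min_{\mu\in\Delta}\Lambda(x,\mu)\le L\rho(x)$ for all $x\in X$.*

*(iii) There is a continuous map $v:X\times\Delta\to V$ with $\Gamma_{v(x,\mu)}(x)\le pL\,\Lambda(x,\mu)$.*

*In particular, $X_{WE}$ is the union of the solution sets of EP($v$) over $v\in V$.*

*Proof.* (i) Ky Fan's inequality [8] states that a continuous function $\Phi$ on $X\times X$, convex in the second variable and zero on the diagonal, admits $x$ with $\Phi(x,\cdot)\ge0$. This gives existence. Since some $v_i$ is zero, $\psi(x)\ne0$. Hence $f(u)<f(x)$ would imply $\Phi_v(x,u)<0$.

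(ii) For every $u$ there is an index $i$ with $D_i(u)(f_i(x)-f_i(u))\le L\rho(x)$. The sum defining $\Lambda$ is concave in $u$ and linear in $\mu$, so the minimax theorem gives the claim.

(iii) Let $s=(\max_i\mu_i/N_i(x))^{-1}\le pL$ and $v_i=(N_i(x)-s\mu_i)/D_i(x)$. Then $v\in V$ and $\lambda(x)=s\mu$. Thus $\Gamma_v(x)=s\Lambda(x,\mu)$. ∎

## 4. The scheme for solving Problem (BP)

### 4.1. The neurodynamic model

Let $T_v(x)$ be the subdifferential of $\Phi_v(x,\cdot)$ at $x$. For differentiable data,
$$T_v(x)=\sum_i(f_i(x)-v_i)_+\,D_i(x)^2\,\nabla f_i(x).$$
By Lemma 3.1, $T_v$ is monotone, although a weighted sum of the $f_i$ need not even be quasiconvex. Its elements have norm at most $M=2pL^3$.

Our model is
$$\dot x\in-T_v(x)-\mathcal C_X(x),$$
where $\mathcal C_X(x)$ is the normal cone of $X$ at $x$. Following Bruck [5], we average its Euler discretization. Starting from any $x^1\in X$, put
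$$x^{k+1}=\operatorname{Proj}_X\Big(x^k-\frac{2\,\xi^k}{M\sqrt J}\Big),\quad \xi^k\in T_v(x^k),\qquad \hat x(v)=\frac1J\sum_{k=1}^Jx^k.\tag{ND}$$

**Lemma 4.1.** $\Gamma_v(\hat x(v))\lesssim J^{-1/4}$.

*Proof.* Write $\hat x=\hat x(v)$. Expanding $\|x^{k+1}-u\|^2$ and summing over $k$ gives
$$\frac1J\sum_k\langle\xi^k,x^k-u\rangle\le\gamma:=\frac{2M}{\sqrt J}\qquad(u\in X).\tag{1}$$
Convexity, Lemma 3.1 and the subgradient inequality yield
$$\Phi_v(u,\hat x)\le\frac1J\sum_k\Phi_v(u,x^k)\le-\frac1J\sum_k\Phi_v(x^k,u)\le\gamma\qquad(u\in X).$$
For $0<t\le1$ and $w=\hat x+t(u-\hat x)$ it follows that
$$0=\Phi_v(w,w)\le t\,\Phi_v(w,u)+\gamma .$$
Hence $-\Phi_v(\hat x,u)\lesssim\gamma/t+t$. Take $t=J^{-1/4}$. ∎

### 4.2. The description of the algorithm

Given $\varepsilon,\eta\in(0,1)$, put
$$\theta=\frac1{4(p+1)(6p+1)},\qquad K=\frac{H^{c}}{\eta},\qquad R=\frac{\eta\varepsilon\sigma}{72L^2},\tag{2}$$
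where $c=c(p)$ is the constant of Theorem 5.5.

**Algorithm Solve(BP).**

1. Choose a grid $V_0\subset V$ such that every point of $V$ is within $(R/K)^{1/\theta}$ of $V_0$.
2. For each $v\in V_0$, run (ND) with $J$ so large that Lemma 4.1 gives $\Gamma_v(\hat x(v))\le(R/K)^{1/\theta}$.
3. Greedily choose a maximal set $V_1\subset V_0$ whose points $\hat x(v)$ have mutual distances at least $3R$.
4. For each $v\in V_1$, solve the upper-level subproblem
$$\inf\{h(\hat x(v),y)\mid y\in Y,\ g(\hat x(v),y)\le(\tau-LR)\mathbf 1\}$$
to within $\varepsilon/3$ in value, or find that it is infeasible.
5. Return the pair $(v,y)$ with the least value found. If there is none, report infeasibility.

The output stands for $(\chi(v),y)$, where $\chi(v)$ is the solution of EP($v$), shown below to be unique. Under the assumptions of [17] on the upper level, the subproblems in Step 4 are pseudoconvex programs.

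## 5. The convergence and complexity of the algorithm

We first show that a randomly tilted convex function has few well-separated near-minimizers. This is a continuous counterpart of the isolation estimates of [1]. Its proof uses Minty's parametrization [11].

**Lemma 5.1.** *Let $F_0$ be continuous and convex on $X$. Let $U$ be Gaussian with any mean and covariance $\sigma_1^2I$, where $\sigma_1\ge\sigma_0$ and $0<\sigma_0\le1$. Put $F=F_0+\langle U,\cdot\rangle$. Let $\nu$ be the largest number of points of $S_\delta(F)$ with mutual distances at least $8n^2\delta/\sigma_0$. Then $\mathbb E\nu\le9$.*

In particular, $S_\delta(F)$ is covered by $\nu$ balls of radius $8n^2\delta/\sigma_0$ with centres in $X$.

*Proof.* Put $s=\sigma_0/(2n)$ and $r=2n\delta/s=4n^2\delta/\sigma_0$. If $r>1$ then $\nu=1$, so assume $r\le1$. Define the deterministic map
$$Q(\xi)=\operatorname*{argmin}_{u\in X}\Big\{F_0(u)+\langle\xi,u\rangle+\frac s2\|u\|^2\Big\}.$$
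Then $P(w)=Q(U-sw)$ minimizes $F+\frac s2\|\cdot-w\|^2$ on $X$. Since $P$ is a proximal map, $w\mapsto w-P(w)$ is nonexpansive.

Let $x\in S_\delta(F)$ and $d=\|x-P(x)\|$. Strong convexity gives
$$sd^2\le F(x)-F(P(x))\le\delta d+\delta^2,$$
so $d\le2\delta/s=r/n$. Therefore every $w$ within $r$ of $S_\delta(F)$ satisfies
$$\|w\|\le2,\qquad\|w-Q(U-sw)\|\le(1+1/n)r .$$
The set of such $w$ contains $\nu$ disjoint open balls of radius $r$.

Let $\phi$ be the density of $U$. For $\|w\|\le2$,
$$\phi(\xi+sw)\le\phi(\xi)\exp\big(2s\|\xi-\mathbb EU\|/\sigma_1^2\big).$$
Take the expected volume of the above set, substitute $\xi=U-sw$, and integrate in $w$ first. With $Z$ standard Gaussian in $\mathbb R^n$, this gives
$$\mathbb E\nu\le(1+1/n)^n\,\mathbb E\exp(\|Z\|/n)\le \exp(1)\,\mathbb E\exp|Z_1|\le2\exp(3/2)<9 .\qquad∎$$

The next lemma is a form of the covering argument of Ewald, Larman and Rogers [7]. We include a proof for completeness.

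**Lemma 5.2.** *Let $\mathcal K\subset\mathbb R^d$ be compact and convex with nonempty interior, and let $e\in\mathbb R^d$. Put*
$$B(Q)=\{b\mid Q\pm b\in\mathcal K\},\qquad W=\{Q\in\mathcal K\mid Q-e\notin\mathcal K\}.$$
*Then $\bigcup_{Q\in W}B(Q)$ lies in a set of volume at most $\frac32\,8^d\|e\|(\operatorname{diam}\mathcal K)^{d-1}$.*

*Proof.* Let $\mathcal M(Q)=Q+\frac12B(Q)$. For $Q\in W$ and $b\in B(Q)$, the identity
$$Q-e=\tfrac23\big(Q+\tfrac12b-\tfrac32e\big)+\tfrac13(Q-b)$$
shows that $\mathcal M(Q)\subset\mathcal K\setminus(\mathcal K+\frac32e)$. The latter set has volume at most $\frac32\|e\|(\operatorname{diam}\mathcal K)^{d-1}$.

Suppose $Z=Q+\frac12b=Q'+\frac12b'$ lies in $\mathcal M(Q)\cap\mathcal M(Q')$, and let $u\in B(Q)$. Then $Z\pm\frac12u\in\mathcal K$, and so
$$Q'\pm\tfrac13u=\tfrac23\big(Z\pm\tfrac12u\big)+\tfrac13(Q'-b')\in\mathcal K .$$
Thus $B(Q)\subset3B(Q')$.

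Choose a maximal disjoint family $\mathcal M(Q_k)$ with $Q_k\in W\cap\operatorname{int}\mathcal K$. It is countable, since its members have positive volume. Moving any $Q\in W$ slightly towards an interior point gives $\tilde Q\in W\cap\operatorname{int}\mathcal K$ with $B(Q)\subset\frac43B(\tilde Q)$. By maximality, $B(Q)\subset4B(Q_k)$ for some $k$. Finally, $\operatorname{vol}4B(Q_k)=8^d\operatorname{vol}\mathcal M(Q_k)$. ∎

We use this to exclude distant points whose numerators and denominators are nearly proportional.

**Lemma 5.3.** *Let $\zeta,\varepsilon>0$. Consider the event that $\omega\in\Omega$ and there exist $x,x'\in X$ with $\|x-x'\|\ge\varepsilon$, a number $r_0\in[1/L,L]$, an index set $I_0$, and $\lambda\in[0,L]^{I_0}$ with $\max_i\lambda_i\ge1$, such that*
$$|N_i(x')-r_0N_i(x)|\le\zeta,\qquad|D_i(x')-r_0D_i(x)|\le\zeta\qquad(i\in I_0),$$
$$\sum_{i\in I_0}\lambda_i\big(N_i(u)-f_i(x)D_i(u)\big)\ge-\zeta\qquad(u\in X).$$
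*This event has probability $\lesssim\zeta\varepsilon^{-(2p+1)}$.*

*Proof.* We may assume $\zeta\le1$ and $\varepsilon\le2$, and fix $I_0$. Put $q=2|I_0|$. On the compact convex set
$$C=\{(su,s)\mid u\in X,\ 0\le s\le L\}\subset\mathbb R^{n+1}$$
define $F(su,s)=(sN_i(u),-sD_i(u))_{i\in I_0}$. Its components are continuous and convex, being perspectives of convex functions. Moreover $F(w)=F^0(w)+Aw$, where $F^0$ is deterministic and $A$ has independent $\mathcal N(0,\sigma^2)$ entries.

Suppose the event occurs. Put $w=(r_0x,r_0)$, $w'=(x',1)$ and $\hat z=F(w)+\zeta\mathbf 1$. Then $F(w),F(w')\le\hat z$.

Consider the linear form with coefficients $(\lambda_i,\lambda_if_i(x))_{i\in I_0}$. These are nonnegative and sum to at least $1$. The form vanishes at $F(w)$ and is at least $-L\zeta$ on $F(C)$. Hence
$$\text{no }w''\in C\text{ satisfies }F(w'')\le\hat z-(L+2)\zeta\mathbf 1.\tag{3}$$
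For every real $r$,
$$\|x'-x\|\le\|x'-rx\|+|1-r|\le\sqrt2\,\|(x'-rx,\,1-r)\|.\tag{4}$$
So $|w_j-w'_j|\ge\varepsilon/(2n)$ for some $j\le n+1$. It suffices to treat one fixed $j$.

Condition on all of $\omega$ except the $j$th column $a\in\mathbb R^q$ of $A$, and write $F(w)=\tilde F(w)+aw_j$. Let $\mathcal A$ be the set of $a$ for which the event occurs with this $j$, and assume it is nonempty. Then the components of $\tilde F$ are bounded by $2L^2$ on $C$. The set
$$\mathcal K=\{(z,t)\mid \tilde F(w)\le z\le3L^2\mathbf 1\text{ and }w_j=t\text{ for some }w\in C\}$$
does not depend on $a$. It is compact and convex, has nonempty interior, and has diameter $\lesssim1$.

For $a\in\mathcal A$, the points $(\hat z-aw_j,w_j)$ and $(\hat z-aw'_j,w'_j)$ lie in $\mathcal K$. By (3), their midpoint $Q$ satisfies $Q-e\notin\mathcal K$ for $e=((L+2)\zeta\mathbf 1,0)$. Also $t(-a,1)\in B(Q)$ for $0\le t\le\varepsilon/(4n)$. Lemma 5.2 gives
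$$\operatorname{vol}(\mathcal A)\int_0^{\varepsilon/(4n)}t^q\,dt\lesssim\zeta .$$
The density of $a$ is at most $\sigma^{-q}$, and $q\le2p$. The claim follows. ∎

The central estimate holds for all parameters simultaneously.

**Proposition 5.4.** *Let $0<\delta\le1$ and $\varepsilon>0$. The probability that $\omega\in\Omega$ and there exist $v\in V$ and $x,x'\in X$ with*
$$\Gamma_v(x)\le\delta^2,\qquad\Gamma_v(x')\le\delta^2,\qquad\|x-x'\|\ge\varepsilon\tag{5}$$
*is $\lesssim\delta^{1/(6p+1)}\varepsilon^{-(2p+1)}$.*

If the denominators at $x$ and $x'$ are nearly proportional, Lemma 5.3 applies. Otherwise, with $q$ criteria in play, we describe the pair by $3q-1$ parameters subject to $3q-2$ random equations. We then show that one such pair produces a two-parameter family of them, which is one dimension too many.

*Proof.* Put $\kappa=\delta^{2/(6p+1)}$, so that $\delta=\kappa^{3p+1/2}$. We may assume $\varepsilon\le2$. We may also assume $\sqrt\kappa\le H^{-c_0}\varepsilon$, where $c_0=c_0(p)$ is as large as needed, since otherwise the bound is trivial. Then $\delta\le\delta/\kappa\le H^{-c_0}\varepsilon$. The implicit constants in Steps 1–5 do not depend on $c_0$.

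*Step 1. Consequences of monotonicity.* Assume (5), and write $\Phi=\Phi_v$, $\psi=\psi(x)$, $\lambda=\lambda(x)$ and $z=f(x)$. Lemma 3.1 gives
$$\Phi(x,x')\le\delta^2,\qquad\Phi(x',x)\le\delta^2,\qquad\|\psi-\psi(x')\|\le\sqrt2\,\delta.\tag{6}$$
Let $I=\{i\mid\psi_i\ge2\delta\}$. Choose $i_0$ with $v_{i_0}=0$. Then $\psi_{i_0}\ge1/L$, $\lambda_{i_0}\ge1$ and $i_0\in I$. For $i\in I$ both $\psi_i$ and $\psi_i(x')$ are positive. Thus
$$|f_i(x')-z_i|\le2\delta\quad(i\in I),\qquad\lambda_i(x),\,\lambda_i(x')\le4L\delta\quad(i\notin I).\tag{7}$$
Put $r_i=D_i(x')/D_i(x)$.

*Step 2. The proportional case.* Suppose $\lambda_i|r_i-r_{i_0}|\le\kappa$ for all $i\in I$. Let $I_0=\{i\in I\mid\lambda_i\ge\sqrt\kappa\}$, which contains $i_0$. For $i\in I_0$ we have $|r_i-r_{i_0}|\le\sqrt\kappa$. Together with (7), this gives
$$|D_i(x')-r_{i_0}D_i(x)|\lesssim\sqrt\kappa,\qquad|N_i(x')-r_{i_0}N_i(x)|\lesssim\sqrt\kappa .$$
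Deleting the indices outside $I_0$ changes $\Phi(x,\cdot)$ by $\lesssim\sqrt\kappa$ on $X$. So the event of Lemma 5.3 occurs with $\zeta\lesssim\sqrt\kappa$. This case has probability $\lesssim\sqrt\kappa\,\varepsilon^{-(2p+1)}$, as required.

It remains to treat the case where
$$\lambda_{i_1}|r_{i_1}-r_{i_0}|>\kappa\quad\text{for some }i_1\in I.\tag{8}$$
By a union bound we may fix $I,i_0,i_1$. Put $q=|I|\ge2$.

*Step 3. Labels.* A *label* is a triple $(\bar z,\bar\mu,\bar r)$ with $\bar z,\bar r\in[1/L,L]^I$, $\bar\mu\in[0,L^3]^I$ and $\bar\mu_{i_0}=1$. Its free coordinates are taken from fixed grids of mesh at most $\delta$. Put $\bar\mu'_i=\bar\mu_i\bar r_i/\bar r_{i_0}$. We admit only labels with
$$|\bar\mu'_{i_1}-\bar\mu_{i_1}|\ge\kappa/(4L^3).\tag{9}$$
The set of labels is deterministic and has $\lesssim\delta^{-(3q-1)}$ elements. For a label define
$$G_i=N_i-\bar z_iD_i,\qquad F=\sum_{i\in I}\bar\mu_iG_i,\qquad F'=\sum_{i\in I}\bar\mu'_iG_i .$$

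Let $\delta_1=H^{c_1}\delta$, with $c_1=c_1(p)$ large enough for Step 4. Call the label *active* if $\omega\in\Omega$ and there are $u\in S_{\delta_1}(F)$ and $u'\in S_{\delta_1}(F')$ with $\|u-u'\|\ge\varepsilon/3$ and
$$|G_i(u)|,\quad|G_i(u')|,\quad|D_i(u')-\bar r_iD_i(u)|\ \le\ \delta_1\qquad(i\in I).\tag{10}$$

*Step 4. Under (5) and (8), there are $\gtrsim(\kappa/\delta)^2$ active labels.* For $s,t\in[0,1]$ put
$$x^s=(1-s)x+sx',\qquad d_i(s)=(1-s)D_i(x)+sD_i(x'),$$
$$\mu_i(s)=\frac{\psi_id_i(s)}{\psi_{i_0}d_{i_0}(s)},\qquad r_i(s,t)=\frac{d_i(t)}{d_i(s)} .$$
Then $\mu_i(t)=\mu_i(s)r_i(s,t)/r_{i_0}(s,t)$. By (8),
$$\Big|\frac{d}{ds}\mu_{i_1}(s)\Big|=\frac{\lambda_{i_1}|r_{i_1}-r_{i_0}|}{\lambda_{i_0}(1-s+sr_{i_0})^2}\ge\frac\kappa{L^3}.\tag{11}$$

For $(s,t)\in[0,\frac13]\times[\frac23,1]$, round $(z_i,\mu_i(s),r_i(s,t))_{i\in I}$ to the grids. The resulting $\bar\mu$ and $\bar\mu'$ are within $\lesssim\delta$ of $\mu(s)$ and $\mu(t)$. So (9) follows from (11). We claim that this label is active, with $u=x^s$ and $u'=x^t$. Clearly $\|x^s-x^t\|\ge\varepsilon/3$.

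The convex function
$$\Phi^s=(1-s)\Phi(x,\cdot)+s\,\Phi(x',\cdot)$$
is at least $-\delta^2$ on $X$. By (6) it is at most $\delta^2$ at $x$ and at $x'$, and hence at $x^s$. By (6) and (7), the difference $\Phi^s/(\psi_{i_0}d_{i_0}(s))-F$ is a combination of the functions $N_i,D_i$ with coefficients of size $\lesssim\delta$. Its Lipschitz constant is therefore $\lesssim\delta$. Hence $x^s\in S_{\delta_1}(F)$. In the same way $x^t\in S_{\delta_1}(F')$.

To check (10), consider the nonnegative defects
$$e_i(s)=(1-s)N_i(x)+sN_i(x')-N_i(x^s),\qquad \tilde e_i(s)=D_i(x^s)-d_i(s).$$
For every $s\in[0,1]$ they satisfy
$$\sum_{i=1}^p\lambda_i\big(e_i(s)+z_i\tilde e_i(s)\big)=s\,\Phi(x,x')-\Phi(x,x^s)\le2\delta^2 .$$
For $i\in I$ we have $\lambda_i\ge2\delta$, so $e_i(s)\le\delta$ and $\tilde e_i(s)\le L\delta$. By (7), both
$$N_i(x^s)-z_iD_i(x^s)=sD_i(x')\big(f_i(x')-z_i\big)-e_i(s)-z_i\tilde e_i(s)$$
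and
$$D_i(x^t)-r_i(s,t)D_i(x^s)=\tilde e_i(t)-r_i(s,t)\,\tilde e_i(s)$$
have size $\lesssim\delta$. This gives (10), and the claim is proved.

By (11), a label determines $s$ and $t$ up to an error $\lesssim\delta/\kappa$. The pairs $(s,t)$ fill a square of area $1/9$, so they produce $\gtrsim(\kappa/\delta)^2$ distinct active labels.

*Step 5. A fixed label is active with probability $\lesssim(\delta/\kappa)^{3q-2}\varepsilon^{-(2q-2)}$.* The vectors $\xi_i=a_i-\bar z_ib_i$, $i\in I$, are independent Gaussians with coordinate variance $\sigma^2(1+\bar z_i^2)$. Put
$$U=\sum_{i\in I}\bar\mu_i\xi_i,\qquad U'=\sum_{i\in I}\bar\mu'_i\xi_i .$$
The set $S_{\delta_1}(F)$ depends only on $U$, and $S_{\delta_1}(F')$ only on $U'$.

The vector $U$ is isotropic with coordinate variance at least $\sigma^2$. Given $U$, the vector $U'$ is an isotropic Gaussian with coordinate variance
$$\sigma^2\min_{t\in\mathbb R}\sum_{i\in I}(1+\bar z_i^2)(\bar\mu'_i-t\bar\mu_i)^2\ \ge\ \sigma^2\min_{t\in\mathbb R}\big[(1-t)^2+(\bar\mu'_{i_1}-t\bar\mu_{i_1})^2\big]\ \gtrsim\ \kappa^2,$$
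where the last step uses (9).

Apply Lemma 5.1 to $U$, and then to $U'$ given $U$. The two sets are covered by $\nu$ and $\nu'$ balls of radius $\lesssim\delta/\kappa$. Their centres are determined by $(U,U')$, and $\mathbb E(\nu\nu')\le81$.

If the label is active, some pair of centres $w,w'$ has $\|w-w'\|\ge\varepsilon/4$ and satisfies the following for all $i\in I$, with a deterministic $\delta_2\lesssim\delta/\kappa$:

(a) $|G_i(w)|\le\delta_2$;

(b) $|D_i(w')-\bar r_iD_i(w)|\le\delta_2$;

(c) $|G_i(w')-G_i(w)|\le\delta_2$.

Condition on $(U,U')$ and fix a pair of centres with $\|w-w'\|\ge\varepsilon/4$. We integrate in three stages.

First integrate over the $\alpha_i$. They do not occur in (b) or (c), and $\alpha_i$ is an additive term of $G_i(w)$. So (a) has conditional probability $\lesssim\delta_2^{\,q}$.

Next integrate over the $(b_i,\beta_i)$, given all $\xi_i$. These pairs are independent Gaussians with covariance at least $\sigma^2/(1+L^2)$ times the identity. The random part of the expression in (b) is
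$$\langle b_i,w'-\bar r_iw\rangle+(1-\bar r_i)\beta_i .$$
By (4) its standard deviation is $\gtrsim\varepsilon$. So (b) has conditional probability $\lesssim(\delta_2/\varepsilon)^q$.

Finally, (c) confines the vector $(\langle\xi_i,w'-w\rangle)_{i\in I}$ to a fixed cube of side $2\delta_2$. Conditioning on $(U,U')$ imposes two independent linear equations on this vector. Its conditional law is Gaussian on an affine space of dimension $q-2$, with variance at least $\sigma^2\|w-w'\|^2$ in each direction of that space. So (c) has conditional probability $\lesssim(\delta_2/\varepsilon)^{q-2}$.

Multiply the three bounds, sum over at most $\nu\nu'$ pairs, and take expectations. This proves Step 5.

*Step 6. Counting.* By Steps 3–5 and Markov's inequality, the probability of (5) together with (8) is
$$\lesssim\Big(\frac\delta\kappa\Big)^2\,\delta^{-(3q-1)}\Big(\frac\delta\kappa\Big)^{3q-2}\varepsilon^{-(2q-2)}=\delta\,\kappa^{-3q}\varepsilon^{-(2q-2)}\lesssim\sqrt\kappa\;\varepsilon^{-(2p+1)}.\qquad∎$$

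We can now describe the weakly efficient set.

**Theorem 5.5.** *Assume (A1) and (A2), and let $0<\eta<1$. Define $\theta$ and $K$ by (2), with $c=c(p)$ sufficiently large. In the smoothed model, the following holds with probability at least $1-\eta$.*

*Every problem EP($v$), $v\in V$, has a unique solution $\chi(v)$, and $\chi(V)=X_{WE}$. Moreover, for all $x\in X$ and $v,v'\in V$:*

*(i) $\|x-\chi(v)\|\le K\,\Gamma_v(x)^\theta$;*

*(ii) $\|\chi(v)-\chi(v')\|\le K\|v-v'\|^\theta$;*

*(iii) $\operatorname{dist}(x,X_{WE})\le K\rho(x)^\theta$;*

*(iv) $X_{WE}$ is a retract of $X$, and hence contractible.*

*In particular, for Lebesgue-almost every $\omega\in\Omega$ these statements hold with some finite $K$.*

*Proof.* For $k=0,1,\dots$ apply Proposition 5.4 with $\delta^2=2^{-k}$ and $\varepsilon=K_02^{-k\theta}$. Since $1/(12p+2)=(2p+2)\theta$, the probability that at least one of these events occurs is
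$$\lesssim K_0^{-(2p+1)}\sum_k2^{-k\theta}\lesssim K_0^{-(2p+1)} .$$
This is at most $\eta$ for some $K_0$ with $1\le K_0\lesssim1/\eta$. Assume that none of the events occurs.

Let $x'$ solve EP($v$). If $2^{-k-1}<\Gamma_v(x)\le2^{-k}$, then
$$\|x-x'\|\le K_02^{-k\theta}\le2K_0\Gamma_v(x)^\theta .$$
The final bound is trivial if $\Gamma_v(x)>1$. If $\Gamma_v(x)=0$, it follows by letting $k\to\infty$. This proves uniqueness and (i), and Proposition 3.2 gives $\chi(V)=X_{WE}$.

Statement (ii) follows because $\Gamma_v(\chi(v'))\lesssim\|v-v'\|$. Statement (iii) follows because Proposition 3.2 provides $v$ with $\Gamma_v(x)\le pL^2\rho(x)$.

For (iv), Proposition 3.2(ii) shows that the relatively open sets
$$\{x\in X\mid\Lambda(x,\mu)<2L\rho(x)\},\qquad\mu\in\Delta,$$
cover $X\setminus X_{WE}$. Since $\Lambda$ is convex in $\mu$, a partition of unity gives a continuous map $\mu:X\setminus X_{WE}\to\Delta$ with $\Lambda(x,\mu(x))\le2L\rho(x)$.

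Define $\pi(x)=\chi(v(x,\mu(x)))$ outside $X_{WE}$ and $\pi(x)=x$ on $X_{WE}$. By (ii), $\pi$ is continuous outside $X_{WE}$. By (i),
$$\|\pi(x)-x\|\le K\big(2pL^2\rho(x)\big)^\theta\qquad(x\in X),$$
so $\pi$ is also continuous at each point of $X_{WE}$.

The last assertion follows by letting $\eta\to0$, since the density of $\omega$ is positive on $\Omega$. ∎

The exponent $\theta$ is small, but the set itself has the size of a $(p-1)$-dimensional surface.

**Lemma 5.6.** *For $0<r\le1$, the largest number of points of $X_{WE}$ with mutual distances at least $r$ has expectation $\lesssim r^{-(p-1)}$.*

*Proof.* Take a $\delta$-net of $[1/L,L]^p\times\Delta$ with $\lesssim\delta^{-(2p-1)}$ points $(\bar z,\bar\mu)$. For each of them put $G_i=N_i-\bar z_iD_i$ and $F=\sum_i\bar\mu_iG_i$.

If $x\in X_{WE}$, then $\Lambda(x,\mu)=0$ for some $\mu\in\Delta$. For the net point nearest to $(f(x),\mu)$, we obtain $x\in S_{\delta_1}(F)$ and $|G_i(x)|\le\delta_1$ for all $i$, where $\delta_1\lesssim\delta$.

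The random linear part of $F$ has coordinate variance at least $\sigma^2/p$. By Lemma 5.1, $S_{\delta_1}(F)$ is covered by at most $9$ balls on average, each of radius $\lesssim\delta$. These balls do not depend on $(\alpha_i)$.

Only balls whose centre $w$ has $|G_i(w)|\lesssim\delta$ for all $i$ are needed to cover $X_{WE}$. Integrating over $(\alpha_i)$ shows that each ball has this property with probability $\lesssim\delta^p$. Thus $X_{WE}$ is covered by $\lesssim\delta^{-(p-1)}$ balls on average. Choose $\delta\gtrsim r$ so that their diameters are less than $r$. ∎

**Theorem 5.7.** *Assume (A1)–(A3) and fix $p$. Algorithm Solve(BP) uses a number of arithmetic operations, function and subgradient evaluations, projections onto $X$ and upper-level subproblems that is polynomial in $n$, $L$, $1/\sigma$, $1/\eta$ and $1/\varepsilon$. In the smoothed model, the following hold together with probability at least $1-3\eta$.*

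*(i) If (BP) is infeasible, the algorithm reports this. Otherwise its output $(\chi(v),y)$ is feasible for (BP) and*
$$h(\chi(v),y)\le\operatorname{opt}(\tau)+\varepsilon .$$

*(ii) The number of upper-level subproblems is $\lesssim\eta^{-p}\varepsilon^{-(p-1)}$.*

*Proof.* We can take $|V_0|\lesssim(K/R)^{(p-1)/\theta}$ and $J\lesssim(K/R)^{4/\theta}$. Step 3 needs at most $|V_0|^2$ distance computations. This gives the polynomial bound.

Assume the conclusions of Theorem 5.5. Then $\|\hat x(v)-\chi(v)\|\le R$ for all $v\in V_0$. Hence any output satisfies $g(\chi(v),y)\le\tau\mathbf 1$ and is feasible. In particular, an infeasible problem is reported as such.

Every point of $X_{WE}$ is within $R+R+3R=5R$ of some $\hat x(v)$ with $v\in V_1$. So each pair that is feasible for the right-hand side $\tau-6LR$ gives a feasible point of a subproblem in Step 4. If such a pair exists, the algorithm returns an output with
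$$h(\chi(v),y)\le\operatorname{opt}(\tau-6LR)+6LR+\varepsilon/3.\tag{12}$$

For fixed $\omega$, the function $\tilde o(t)=\min\{\operatorname{opt}(t),L+2\}$ is nonincreasing with values in $[-L,L+2]$. Therefore
$$\mathbb E_\tau\big[\tilde o(\tau-6LR)-\tilde o(\tau)\big]\le\frac{6LR(2L+2)}\sigma\le\frac{\eta\varepsilon}3 .$$
Except with probability $\eta$, the difference is at most $\varepsilon/3$. In that case feasibility at $\tau$ implies feasibility at $\tau-6LR$. Since $6LR\le\varepsilon/3$, inequality (12) proves (i).

The points $\chi(v)$, $v\in V_1$, have mutual distances at least $R$. Lemma 5.6 and Markov's inequality prove (ii), outside a further event of probability $\eta$. ∎

**Remark 1.** The parameter $v$ determines the weakly efficient point $\chi(v)$ exactly. By Lemma 4.1 and Theorem 5.5(i), the model (ND) computes it to any prescribed accuracy. The proof of Lemma 4.1 uses only (1), and works for weighted averages too. The cutting-plane certificates of [12] may therefore be used in place of (ND).

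**Remark 2.** The order $\varepsilon^{-(p-1)}$ in (ii) is optimal under (A3). Let $X$ be the unit ball of $\mathbb R^{p-1}$, and take linear criteria whose gradients contain $0$ in the interior of their convex hull. Then $X_{WE}=X$ after every small perturbation. Minimizing a Lipschitz function $h(x)$ on $X$ requires order $\varepsilon^{-(p-1)}$ evaluations, because a dip of depth $2\varepsilon$ can be hidden in any one of that many disjoint balls.

## 6. Examples

The examples are written without the normalization (A1)–(A2), which is restored by scaling and adding constants.

**Example 6.1 (outcome space does not suffice).** Let
$$X=[-1,1]^2,\qquad f_1=x_1,\qquad f_2=\frac{-x_1}{2+x_2},\qquad h=\|x\|^2,$$
with no constraint $g$. Efficient sets that cross the interior, as this one does, are familiar in linear fractional programming [10].

Perturb the four affine functions $N_1,D_1,N_2,D_2$ slightly, in any way. The last three remain a basis of the affine functions. Hence
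$$(N_1-z_1^*D_1)+\mu\,(N_2-z_2^*D_2)\equiv0$$
for some $(z^*_1,z^*_2,\mu)$ near $(0,0,1)$. It follows that $f=z^*$ on a chord $\ell$ of $X$ close to $\{x_1=0\}$, and that $f(x)\le z^*$ only on $\ell$. So $\ell$ consists of efficient points.

The determinant of the vectors $D_1^2\nabla f_1$ and $D_2^2\nabla f_2$ is a nonzero affine function that vanishes on $\ell$. Away from $\ell$ the two gradients are thus independent. Every other weakly efficient point therefore lies on the boundary of $X$, where $h\ge1$. The optimal value is attained on $\ell$ and is close to $0$.

The value function $\varphi(z)=\min\{h(x)\mid x\in X,\ f(x)\le z\}$ of [17] is close to $0$ at $z^*$. It is at least $1$ at each weakly nondominated $z$ with $z_1<z_1^*$. Such points accumulate at $z^*$, as one sees by minimizing $f_2$ subject to $f_1\le z_1^*-t$ and letting $t\downarrow0$. So $\varphi$ is discontinuous at the optimal outcome, on an open set of data.

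Moreover, every subproblem $\min_{x\in X}\max_j(f_j(x)-v_j)/\hat d_j$ of [17] has an exact solution with $h\ge1$. Indeed, if a point of $\ell$ solves it, so do the endpoints of $\ell$. The upper bounds obtained from these subproblems can thus stay at or above $1$ forever.

By contrast, the problems EP($v$) separate the points of $\ell$. Along the interior of the chord, $\lambda$ is proportional to $(1,\mu)$, so the direction of $\psi=(\lambda_1/D_1,\lambda_2/D_2)$ varies.

**Example 6.2 (the worst case is hard).** We adapt to two criteria the digit-encoding idea that Sugishita and Carvalho [16] use for bilevel linear programs. Take a 3-CNF formula with variables indexed by $j=0,\dots,r-1$. Put $T(t)=\min\{2t,2-2t\}$ and
$$X=\{(x_0,\dots,x_{4r})\in[0,1]^{4r+1}\mid x_k\le T(x_{k-1})\text{ for }k\ge1\},$$
$$S(x)=\sum_{k\ge1}8^{-k}x_k,\qquad f_1=x_0-S,\qquad f_2=-x_0-S .$$

Call $x$ an *orbit* if $x_k=T(x_{k-1})$ for all $k\ge1$. Suppose $k$ is the last index with a positive slack $e=T(x_{k-1})-x_k$. Raise $x_k$ by $e$ and continue by $T$. This increases $S$ by at least
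$$8^{-k}e\Big(1-\sum_{l\ge1}4^{-l}\Big)>0 .$$
Repeating the step shows that each non-orbit is strictly dominated by an orbit. Along orbits $S$ is $\frac13$-Lipschitz in $x_0$, so $f_1$ increases and $f_2$ decreases with $x_0$. Hence $X_{WE}$ is exactly the set of orbits.

Give the two literals of variable $j$ the values $x_{4j}$ and $1-x_{4j}$. Let $s_C(x)$ be the sum of the literal values in clause $C$, and put
$$h(x)=\max\Big\{0,\ \max_j\big(x_{4j+1}-\tfrac18\big),\ \max_C\big(\tfrac{15}{16}-s_C(x)\big)\Big\}.$$
The fourth iterate of $T$ maps both $[0,\frac1{16}]$ and $[\frac{15}{16},1]$ onto $[0,1]$. So any truth assignment is realized by an orbit whose coordinates $x_{4j}$ lie in the corresponding intervals. A satisfying assignment gives $h=0$.

Conversely, suppose $h<\frac18$ at an orbit. Then each $x_{4j}$ is within $\frac18$ of $0$ or $1$. Rounding satisfies every clause, since a violated clause would have $s_C<\frac38$.

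It is therefore NP-hard to distinguish optimal value $0$ from optimal value at least $\frac18$. Here $p=2$, the criteria are linear, $h$ is convex, and $L=O(\sqrt n)$ after normalization. Unless P = NP, no deterministic polynomial algorithm achieves the guarantee of Theorem 5.7(i) on all instances.

**Example 6.3 (the exceptional set cannot be removed).** Let $X$ be the closed convex hull of the curve $(t,t^2,\sin(1/t))$, $0<t\le1$, and let $f=(-x_1,x_2)$. The weakly efficient points are those with $x_2=x_1^2$, and they form the closure of the curve. This set is not path-connected. It is neither a continuous image of $V$ nor a retract of $X$. By Theorem 5.5, almost every small perturbation of the criteria restores both properties.

## 7. Conclusion

For a fixed number of convex-concave fractional criteria, the semivectorial bilevel problem can be solved globally, with exact feasibility, in smoothed polynomially many steps. The proof replaces outcome space by a family of monotone problems and shows that, almost surely, their solutions parametrize the whole weakly efficient set in a Hölder continuous way.

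The exponent $\theta$ is not claimed to be optimal, and the resulting polynomial has a large degree. The argument also uses the fractional form of the criteria. Finding the best exponent, and treating pseudoconvex criteria with no such form, remain open.

## References

[1] R. Beier and B. Vöcking, *Typical properties of winners and losers in discrete optimization*, SIAM Journal on Computing 35 (2006), pp. 855–881.

[2] H.P. Benson, *An outcome space algorithm for optimization over the weakly efficient set of a multiple objective nonlinear programming problem*, Journal of Global Optimization 52 (2012), pp. 553–574.

[3] J. Bolte, A. Daniilidis, and A.S. Lewis, *Generic identifiability and second-order sufficiency in tame convex optimization*, arXiv:0901.3117 (2009).

[4] H. Bonnel and J. Morgan, *Semivectorial bilevel optimization problem: Penalty approach*, Journal of Optimization Theory and Applications 131 (2006), pp. 365–382.

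[5] R.E. Bruck, *On the weak convergence of an ergodic iteration for the solution of variational inequalities for monotone operators in Hilbert space*, Journal of Mathematical Analysis and Applications 61 (1977), pp. 159–164.

[6] T. Brunsch and H. Röglin, *Improved smoothed analysis of multiobjective optimization*, Journal of the ACM 62 (2015); arXiv:1111.1546.

[7] G. Ewald, D.G. Larman, and C.A. Rogers, *The directions of the line segments and of the r-dimensional balls on the boundary of a convex body in Euclidean space*, Mathematika 17 (1970), pp. 1–20.

[8] K. Fan, *A minimax inequality and applications*, in *Inequalities III*, Academic Press, 1972, pp. 103–113.

[9] N. Hamada and S. Ichiki, *Simpliciality of strongly convex problems*, arXiv:1912.09328 (2019).

[10] J.S.H. Kornbluth and R.E. Steuer, *Multiple objective linear fractional programming*, Management Science 27 (1981), pp. 1024–1039.

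[11] G.J. Minty, *Monotone (nonlinear) operators in Hilbert space*, Duke Mathematical Journal 29 (1962), pp. 341–346.

[12] A. Nemirovski, S. Onn, and U.G. Rothblum, *Accuracy certificates for computational problems with convex structure*, Mathematics of Operations Research 35 (2010), pp. 52–78.

[13] J. Philip, *Algorithms for the vector maximization problem*, Mathematical Programming 2 (1972), pp. 207–229.

[14] A. Roy, G. So, and Y.-A. Ma, *Optimization on Pareto sets: On a theory of multi-objective optimization*, arXiv:2308.02145 (2023).

[15] D.A. Spielman and S.-H. Teng, *Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time*, Journal of the ACM 51 (2004), pp. 385–463.

[16] N. Sugishita and M. Carvalho, *Complexity of bilevel linear and bilevel pricing problems with a single upper-level variable*, arXiv:2510.21126.

[17] T.N. Thang, D.M. Hoang, and N.V. Dung, *A neurodynamic approach for a class of pseudoconvex semivectorial bilevel optimization problems*, arXiv preprint (April 2023).

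[18] H.Q. Tuyen and L.D. Muu, *Biconvex programming approach to optimization over the weakly efficient set of a multiple objective affine fractional problem*, Operations Research Letters 28 (2001), pp. 81–92.

[19] A.P. Wierzbicki, *The use of reference objectives in multiobjective optimization*, in *Multiple Criteria Decision Making Theory and Application*, Springer, 1980, pp. 468–486.

[20] N.D. Yen and T.D. Phuong, *Connectedness and stability of the solution sets in linear fractional vector optimization problems*, in *Vector Variational Inequalities and Vector Equilibria*, Kluwer, 2000, pp. 479–489.

[21] V.A. Zalgaller, *On k-dimensional directions singular for a convex body in $\mathbb R^n$*, Zapiski Nauchnykh Seminarov LOMI 27 (1972), pp. 67–72.
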